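# The Need for Slopes in the Attouch–Wets Isometry for the Legendre–Fenchel Transform

Claude

*Autonomous unpublished manuscript*

*Consider the distances between convex functions obtained by comparing, on balls, their inf-convolutions with lower semicontinuous kernels that keep these inf-convolutions bounded on bounded sets. Such distances can make the Legendre–Fenchel transform uniformly continuous exactly when the space is superreflexive, and a uniform isomorphism exactly when it is isomorphic to a Hilbert space. With one kernel on each side, the least dilation of the radii is the squared Banach–Mazur distance to a Hilbert space. In $\ell_q^n$, $q\ne2$, a bounded dilation requires exponentially many kernels.*

Throughout, $X\neq\{0\}$ is a real Banach space, $B$ and $B_*$ are the closed unit balls of $X$ and $X^*$, and $f^*$ is the conjugate of a member $f$ of $\Gamma_0(X)$, the class of proper lower semicontinuous convex functions. Attouch and Wets [1] proved that in a Hilbert space conjugation preserves the uniform distance, on balls, between Moreau–Yosida approximates of parameter 1. To reach all reflexive spaces they added in [2] a second variable, the *slope* $v$:

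$$f^{\#,p}_\lambda(x,v)=\inf_u\Big[f(x+u)+\frac1{p\lambda}\|u\|^p-\langle v,u\rangle\Big],\qquad d^{\#,p}_{\lambda,\rho}(f,g)=\sup_{\rho B\times\rho B_*}|f^{\#,p}_\lambda-g^{\#,p}_\lambda|.$$

They noted that the slope is superfluous for $p=2$ in a Hilbert space. They also remarked that other classes of approximates, such as those of [10], lack the duality properties of $f^{\#,p}_\lambda$. We determine how much of their isometry can be kept when the slope is removed and the kernel is chosen freely.

By a *kernel* on $X$ we mean a lower semicontinuous function $k:X\to\mathbb R$, bounded on bounded sets, such that

$$k^\circ(w):=k^*(-w)=-\inf_u\,[k(u)+\langle w,u\rangle]$$

is finite for all $w\in X^*$. It need not be convex, even, or related to the norm. Kernels $h$ on $X^*$ are defined likewise, with $h^\circ$ a function on $X$. Put

$$f_k(x):=\inf_u\,[f(x+u)+k(u)],\qquad d_{k,\rho}(f,g):=\sup_{\rho B}|f_k-g_k|,$$

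and define $(f^*)_h$ and $d_{h,\rho}(f^*,g^*)$ in the same way. Semicontinuity aside, the conditions on $k$ say precisely that every $f_k$ is bounded on bounded sets. For necessity, test on the indicator of a point and on linear functions. For sufficiency, use a point of $\operatorname{dom}f$ and an affine minorant of $f$.

For a finite set $\mathcal K$ of kernels, let $d_{\mathcal K,\rho}:=\max_{k\in\mathcal K}d_{k,\rho}$. Any nonempty family $\mathcal K$, finite or not, defines the uniform structure generated by the $d_{k,\rho}$ with $k\in\mathcal K$ and $\rho>0$.

We show that some choice of families makes conjugation uniformly continuous on all of $\Gamma_0(X)$ if and only if $X$ is superreflexive, and a uniform isomorphism if and only if $X$ is isomorphic to a Hilbert space (Theorem 5). For one kernel on each side we find the exact factor by which the radii must be enlarged (Theorem 8). For $N$ kernels in $\ell_q^n$ we bound this factor from below (Theorem 11).

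The work on conjugation since [2] that we know of goes in the positive direction. Beer [6] proved bicontinuity for the epi-distance topology in every normed space, and Azé and Rahmouni [4] obtained local Lipschitz estimates. On the geometric side, a uniformly convex function that is bounded on bounded sets forces superreflexivity [9]; see [11] for uniform convexity at a single scale. Borchard and Wachsmuth [8] showed that a $\mu$-strongly convex function with $L$-Lipschitz derivative places the space within Banach–Mazur distance $\sqrt{L/\mu}$ of a Hilbert space. The last steps of Theorems 5 and 8 are versions of these geometric arguments. The main task is to extract such regularity, for arbitrary kernels, from a comparison of distances. The following weak comparison is enough.

**DEFINITION 1.** Let $\mathcal K$ be a finite nonempty set of kernels on $X$, $h$ a kernel on $X^*$, $R,\rho>0$ and $C\ge0$. We say that $(\mathcal K,R)$ *controls* $(h,\rho)$ *within* $C$ if, for all $f,g\in\Gamma_0(X)$,

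$$d_{\mathcal K,R}(f,g)=0\quad\Longrightarrow\quad d_{h,\rho}(f^*,g^*)\le C.$$

If $C=0$, we say that $(\mathcal K,R)$ *determines* $(h,\rho)$.

When $X$ is reflexive, this definition and its consequences also apply with $X$ and $X^*$ exchanged.

**PROPOSITION 2.** *Suppose $(\mathcal K,R)$ controls $(h,\rho)$ within $C$, and let $\mu(r):=\max_{k\in\mathcal K}[\sup_{rB}k-\inf k]$. Then for all $r>0$ and $w\in X^*$,*

$$h(w)\ge r\|w\|-2\mu(2r+R)+\inf h-C.$$

*Proof.* Let $\|a\|=2r$ and $L=\mu(2r+R)/r$. Put $f(y)=L\|y-a\|$, and let $g$ equal $f$ on $a+rB$ and $+\infty$ elsewhere. For $k\in\mathcal K$ and $\|x\|\le R$, the quantity $f(x+u)+k(u)$ is at most $Lr+\inf k$ at $u=a-x$. It is at least $Lr+\inf k$ whenever $x+u\notin a+rB$. Hence $d_{\mathcal K,R}(f,g)=0$.

Since $f^*\ge-2rL$ and $g^*(w)\le\langle w,a\rangle+r\|w\|$,

$$\inf h-2rL-C\le (f^*)_h(0)-C\le(g^*)_h(0)\le h(w)+\langle w,a\rangle+r\|w\|.$$

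Take the infimum over $a$. ∎

The next estimate is the central one. We write $\Delta_z\varphi(w):=\varphi(w+z)+\varphi(w-z)-2\varphi(w)$.

**PROPOSITION 3.** *Suppose $(\mathcal K,R)$ controls $(h,\rho)$ within $C$. Then there is a constant $A$ such that*

$$\Delta_zh(w)\le A(1+\|z\|^2)\qquad\text{for all }w,z\in X^*.$$

*Proof.* Let $N$ be the cardinality of $\mathcal K$, and $\gamma=2C+3\rho R$. It suffices to prove that $\Delta_zh(w)\le8N\gamma$ when $0<\|z\|\le\rho/(2N)$, since

$$\Delta_{mz}h(w)=\sum_{|i|<m}(m-|i|)\,\Delta_zh(w+iz)$$

and the coefficients add up to $m^2$. Suppose this bound fails at $w,z$. We construct $4N^2$ pairs of functions whose conjugates are more than $C$ apart, and show that each kernel distinguishes at most $4N-1$ of these pairs.

Put $b=\|z\|$, $\zeta=z/b$, $H(s)=h(w+s\zeta)$ for $|s|\le b$, and $t_1=(H(-b)-H(b))/(2b)$. Replacing $z$ by $-z$ if necessary, we may assume that $H(s)+t_1s$ has a minimizer in $[-b,0]$. The same is then true of $H(s)+ts$ for all $t\ge t_1$. The function

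$$P(t)=\min_{|s|\le b}\,[H(s)+t(s+b)]$$

is concave, nondecreasing and $\rho$-Lipschitz. By lower semicontinuity it tends to $H(-b)$ as $t\to\infty$, whereas

$$P(t_1)\le H(0)+t_1b=H(-b)-\tfrac12\Delta_zh(w)<H(-b)-4N\gamma.$$

So there are points $t_1<t_1'<t_2<t_2'<\dots<t_{2N}<t'_{2N}$ such that $P$ increases by exactly $\gamma$ from each one to the next. In particular,

$$t_{l+1}-t_l'\ge\gamma/\rho>2R.\tag{1}$$

For each $l$ choose a minimizer $\sigma_l\le0$ of $H(s)+t_ls$. Let $G_l$ be the continuous convex function on $[-b,b]$ that vanishes at $-b$, with slope $t_l$ to the left of $\sigma_l$ and slope $t_l'$ to the right. Let $F_l(s)=\bar t_l(s+b)$ be its chord. Since $\sigma_l\le0$, we have $(t_l+t_l')/2\le\bar t_l\le t_l'$. Therefore

$$\min(F_l+H)=P(\bar t_l)\ge P(t_l)+\gamma/2>\min(G_l+H)+C,\tag{2}$$

where the last step uses $(G_l+H)(\sigma_l)=P(t_l)$.

For $1\le j,l\le2N$, put $\tau_j=(2j-2N-1)b$, so that $|\tau_j|\le\rho$, and let

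$$f_{jl}(y)=\max_{|s|\le b}\,[\langle w+(\tau_j+s)\zeta,y\rangle-F_l(s)].$$

Define $g_{jl}$ from $G_l$ in the same way. The conjugate $f_{jl}^*$ equals $F_l(s)$ at $w+(\tau_j+s)\zeta$ for $|s|\le b$, and is $+\infty$ off this segment. Thus $(f_{jl}^*)_h(\tau_j\zeta)=\min(F_l+H)$, and similarly for $g_{jl}$. By (2) and the hypothesis, every pair $(j,l)$ is *distinguished* by some $k\in\mathcal K$, in the sense that $d_{k,R}(f_{jl},g_{jl})>0$.

Fix $k\in\mathcal K$ and put $K(s)=k^\circ(w+s\zeta)$. If $(u_\nu)$ is a minimizing sequence for $k+\langle w+s\zeta,\cdot\rangle$, then for every $s'$,

$$K(s')\ge K(s)-(s'-s)\langle\zeta,u_\nu\rangle-o(1).$$

Taking $s'=s\pm1$ shows that $\langle\zeta,u_\nu\rangle$ is bounded. So for each $s$ we can choose the sequence in such a way that $\langle\zeta,u_\nu\rangle$ has a limit $\theta(s)$. Then $-\theta(s)\in\partial K(s)$, and $\theta$ is nonincreasing.

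Both $f_{jl}$ and $g_{jl}$ majorize the affine function $a=\langle w+(\tau_j+b)\zeta,\cdot\rangle-F_l(b)$, and both coincide with it on the half-space $\langle\zeta,\cdot\rangle\ge t_l'$. Suppose $\theta(\tau_j+b)>t_l'+R$ and $\|x\|\le R$. The minimizing sequence chosen for $s=\tau_j+b$ eventually has $x+u_\nu$ in that half-space, so

$$(f_{jl})_k(x)=a_k(x)=(g_{jl})_k(x).$$

If $\theta(\tau_j-b)<t_l-R$, the same argument applies with $a=\langle w+(\tau_j-b)\zeta,\cdot\rangle$ and the half-space $\langle\zeta,\cdot\rangle\le t_l$. Hence $k$ can distinguish $(j,l)$ only if

$$\theta(\tau_j+b)\le t_l'+R\quad\text{and}\quad\theta(\tau_j-b)\ge t_l-R.$$

If $k$ distinguished both $(j,l)$ and $(i,m)$ with $j<i$ and $l<m$, we would have

$$t_m-R\le\theta(\tau_i-b)\le\theta(\tau_j+b)\le t_l'+R,$$

contrary to (1). So $k$ distinguishes at most one pair on each of the $4N-1$ diagonals $l-j=\text{const}$. Since $N(4N-1)<4N^2$, this is a contradiction. ∎

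We first apply this to the distances of [2]. Let $1/p+1/p'=1$, and call the norm of $X$ *$p$-uniformly convex* if its modulus of convexity is at least $c\varepsilon^p$ for some $c>0$. This forces $p\ge2$ and reflexivity. By [5, Sect. II], it is equivalent to the existence of $L$ such that

$$\|w+z\|^{p'}+\|w-z\|^{p'}\le2\|w\|^{p'}+L\|z\|^{p'}\qquad(w,z\in X^*).\tag{3}$$

**THEOREM 4.** *Suppose $1<p<\infty$, $\lambda>0$ and $k=\|\cdot\|^p/(p\lambda)$.*

(i) *If the norm is $p$-uniformly convex, there is $c>0$ such that, for all $\rho>0$,*

$$d_{k,\rho}\le d^{\#,p}_{\lambda,\rho}\le d_{k,\rho+c\rho^{p'-1}}.$$

(ii) *If it is not, then for every finite set $\mathcal K$ of kernels and all $R,\rho,C>0$ there are $f,g\in\Gamma_0(X)$ with $d_{\mathcal K,R}(f,g)=0$ and $d^{\#,p}_{\lambda,\rho}(f,g)>C$.*

*Proof.* Let $h=k^\circ=\lambda^{p'-1}\|\cdot\|^{p'}/p'$. Since $k$ is continuous, Fenchel's duality theorem gives, in any Banach space,

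$$f_\lambda^{\#,p}(0,v)=-(f^*)_h(v).\tag{4}$$

If the conclusion of (ii) fails, then $(\mathcal K,R)$ controls $(h,\rho)$ within $C$. Proposition 3 bounds $\Delta_zh$ for $\|z\|=1$, and (3) follows by homogeneity. This proves (ii).

In case (i) we have $\Delta_zh\le L_1\|z\|^{p'}$. Thus $h$ is differentiable, and

$$0\le h(w+z)-h(w)-\langle z,\nabla h(w)\rangle\le L_1\|z\|^{p'}.$$

For $\|v\|\le\rho=\|z\|$ it follows that

$$\langle z,\nabla h(w+v)\rangle\le h(w+v+z)-h(w+v)\le\langle z,\nabla h(w)\rangle+L_1(2\rho)^{p'}.$$

Hence $\ell(w):=h(w-v)-h(w)$ is $R$-Lipschitz, where $R=c\rho^{p'-1}$ and $c=2^{p'}L_1$.

Let $m=(f^*)_h(v)$ and $w_1\in\operatorname{dom}g^*$. Then

$$f^*+h\ge m-\ell\ge m-\ell(w_1)-R\|\cdot-w_1\|.$$

By the sandwich theorem and reflexivity, there is $x\in RB$ with $f^*+h\ge m-\ell(w_1)+\langle\cdot-w_1,x\rangle$. The continuous convex functions $f_k$ and $g_k$ have conjugates $f^*+h$ and $g^*+h$. Consequently

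$$f_k(x)\le\langle w_1,x\rangle-m+\ell(w_1),\qquad g_k(x)\ge\langle w_1,x\rangle-g^*(w_1)-h(w_1),$$

so that $d_{k,R}(f,g)\ge m-g^*(w_1)-h(w_1-v)$. Taking the supremum over $w_1$ and then exchanging $f$ and $g$, we obtain

$$d_{h,\rho}(f^*,g^*)\le d_{k,c\rho^{p'-1}}(f,g).\tag{5}$$

Apply (4) and (5) to $f(x+\cdot)$ and $g(x+\cdot)$, $\|x\|\le\rho$, to get the second inequality in (i). The first follows by taking $v=0$. ∎

For general kernels we use two familiar facts. The first is the duality between smoothness and convexity (cf. [3]). If $\varphi$ and $\varphi^\circ$ are finite and $\Delta_z\varphi\le\omega(\|z\|)$ everywhere, then

$$\Delta_y\varphi^\circ\ge2r\|y\|-\omega(r)\qquad\text{for all }r\ge0.\tag{6}$$

To see this, take the supremum over $w$ and $\|z\|=r$ in

$$\varphi^\circ(u+y)+\varphi^\circ(u-y)\ge-2[\varphi(w)+\langle w,u\rangle]-\Delta_z\varphi(w)+2\langle z,y\rangle.$$

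The second is Moreau's identity [15]. Let $|\cdot|$ be a Hilbert norm with $\|x\|\le|x|\le\beta\|x\|$, let $J:X\to X^*$ be its Riesz map, and let $k=\frac12|\cdot|^2$ and $h=k^\circ$. Then $f_k(x)+(f^*)_h(Jx)=\frac12|x|^2$. Since $\|x\|\le\|Jx\|\le\beta^2\|x\|$, it follows as in [1] that

$$d_{h,\rho}(f^*,g^*)\le d_{k,\rho}(f,g)\le d_{h,\beta^2\rho}(f^*,g^*).\tag{7}$$

**THEOREM 5.** *Let $\mathcal K$ and $\mathcal H$ range over all nonempty families of kernels on $X$ and $X^*$, and give $\Gamma_0(X)$ and $\{f^*:f\in\Gamma_0(X)\}$ the corresponding uniform structures.*

(i) *Some choice of $\mathcal K,\mathcal H$ makes $f\mapsto f^*$ uniformly continuous if and only if $X$ is superreflexive. In fact, any one instance of control, in the sense of Definition 1, implies superreflexivity.*

(ii) *Some choice makes both $f\mapsto f^*$ and its inverse uniformly continuous if and only if $X$ is isomorphic to a Hilbert space.*

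*Proof.* (i) Uniform continuity implies that for each $h\in\mathcal H$, some finite part of $\mathcal K$, with some radius, controls $(h,1)$ within 1.

Suppose, then, that a kernel $h$ is controlled. By Proposition 2, $h^\circ$ is bounded above on bounded sets, and clearly $h^\circ\ge-h(0)$. By Proposition 3 and (6) with $r=1$, we have $\Delta_yh^\circ\ge2$ whenever $\|y\|\ge A+1$.

Consider a finite dyadic tree in $B$ in which every nonterminal node is the midpoint of its two successors and lies at distance at least $\varepsilon$ from them. Multiply the tree by $(A+1)/\varepsilon$. Along some branch, $h^\circ$ now increases by at least 1 at each step. So the height of the tree is at most the oscillation of $h^\circ$ on the ball of radius $(A+1)/\varepsilon$. By James's theorem [12], a bound on these heights for every $\varepsilon>0$ is equivalent to superreflexivity.

Conversely, by Pisier's theorem [16], a superreflexive space has an equivalent $p$-uniformly convex norm for some $p<\infty$. Inequality (5) for that norm gives uniform continuity.

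(ii) Sufficiency follows from (7). For necessity, $X$ is reflexive by (i), so Propositions 2 and 3 apply to every kernel of either family. Kernels are bounded below, so Proposition 3 at $w=0$ shows that each of them is $O(1+\|\cdot\|^2)$. Proposition 2 then gives, for each $h\in\mathcal H$, a constant $c>0$ with $h(w)\ge r\|w\|-c(1+r^2)$ for all $r>0$. Hence $h(w)\ge\|w\|^2/(4c)-c$.

Let $z_1,\dots,z_n\in X^*$ and let $\epsilon_i$ be independent random signs. Applying Proposition 3 to one sign at a time,

$$\frac{t^2}{4c}\,\mathbb E\Big\|\sum\epsilon_iz_i\Big\|^2-c\le\mathbb E\,h\Big(t\sum\epsilon_iz_i\Big)\le h(0)+\frac A2\sum(1+t^2\|z_i\|^2).$$

Dividing by $t^2$ and letting $t\to\infty$, we see that $X^*$ has type 2, so $X$ has cotype 2. By symmetry $X$ has type 2. Kwapień's theorem [13] says that a space with both properties is isomorphic to a Hilbert space. ∎

We next measure the defect from an isometry.

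**DEFINITION 6.** For $X$ reflexive, the *dilation* $D_N(X)$ is the infimum of $RR'/(\rho\rho')$ over all nonempty sets $\mathcal K,\mathcal H$ of at most $N$ kernels on $X,X^*$ and all positive radii such that

- $(\mathcal K,R)$ determines $(h,\rho)$ for every $h\in\mathcal H$, and
- $(\mathcal H,R')$ determines $(k,\rho')$ for every $k\in\mathcal K$.

The infimum of the empty set is $+\infty$. We write $\alpha=R/\rho$ and $\alpha'=R'/\rho'$.

A lower bound for $D_N$ thus applies to any pair of estimates

$$d_{\mathcal H,\rho}(f^*,g^*)\le\omega(d_{\mathcal K,R}(f,g)),\qquad d_{\mathcal K,\rho'}(f,g)\le\omega(d_{\mathcal H,R'}(f^*,g^*))$$

with $\omega(0)=0$, even if they hold for only one choice of radii.

Note that a kernel grows superlinearly on every finite-dimensional affine subspace, because it has affine minorants of every slope there. The minimizers used below therefore exist.

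**PROPOSITION 7.** *Suppose $(\mathcal K,R)$ determines $(h,\rho)$. Let $W\subset X^*$ be a finite-dimensional subspace, $w_0\in X^*$, and $K_k(s)=k^\circ(w_0+s)$ for $s\in W$.*

(i) *Let $t\in W^*$, and let $\sigma$ minimize $h(w_0+\cdot)+\langle\cdot,t\rangle$ on $W$. If $s\in W$, $\|s-\sigma\|\le\rho$, and all the $K_k$ are differentiable at $s$, then $\|t+\nabla K_k(s)\|\le R$ for some $k\in\mathcal K$.*

(ii) *Let $T\subset W^*$ be compact and $U\subset W$ closed, and suppose every $t\in T$ has such a minimizer in $U$. Then*

$$\operatorname{vol}T\cdot\operatorname{vol}(\rho B_W)\le\operatorname{vol}(RB_{W^*})\sum_{k\in\mathcal K}\operatorname{vol}E_k,$$

*where $E_k$ is the set of $s\in U+\rho B_W$ at which $-\nabla K_k(s)$ exists and belongs to $T+RB_{W^*}$.*

*Proof.* Let $\pi:X\to W^*$ be the restriction map, which is onto and has norm at most 1. Put $w=w_0+s$ and, for $\varepsilon>0$,

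$$f(y)=\langle w,y\rangle+\varepsilon\|\pi y-t\|,\qquad g(y)=\langle w,y\rangle+\varepsilon\max\{\|\pi y-t\|,\varepsilon\}.$$

Then $f^*(w+z)=\langle z,t\rangle$ for $z\in\varepsilon B_W$, and $f^*=+\infty$ elsewhere. Also $g^*(w)=-\varepsilon^2$. Therefore

$$(g^*)_h(s-\sigma)\le h(w_0+\sigma)-\varepsilon^2<h(w_0+\sigma)=(f^*)_h(s-\sigma).$$

Since $f\le g$, the hypothesis yields $k\in\mathcal K$ and $x\in RB$ with $f_k(x)<g_k(x)$. Choose $u$ with

$$f(x+u)+k(u)<\min\{g_k(x),f_k(x)+\varepsilon\}.$$

Then $f(x+u)<g(x+u)$, so $\|\pi u-t\|\le R+\varepsilon$. Moreover, for every $u'\in X$,

$$k(u)+\langle w,u\rangle\le k(u')+\langle w,u'\rangle+\varepsilon(1+R+\|\pi u'-t\|).$$

Let $\varepsilon\to0$ along a sequence for which $k$ is fixed and $\pi u$ converges to some $\theta$. The points $u$ form a minimizing sequence for $k+\langle w,\cdot\rangle$, so $-\theta\in\partial K_k(s)$ as in Proposition 3. Since $\|\theta-t\|\le R$, this proves (i).

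For (ii), consider the Borel sets

$$Z_k=\{(s,t)\in E_k\times T:\|t+\nabla K_k(s)\|\le R\}.$$

Convex functions are differentiable almost everywhere. So by (i), the section of $\bigcup_kZ_k$ at any $t\in T$ contains almost all of a ball of radius $\rho$. The section of $Z_k$ at any $s$ lies in a ball of radius $R$. Now apply Fubini's theorem. ∎

Let $\beta(X)\in[1,\infty]$ be the Banach–Mazur distance from $X$ to a Hilbert space.

**THEOREM 8.** *For every reflexive $X$, $D_1(X)=\beta(X)^2$.*

*Proof.* Inequality (7) gives $D_1\le\beta(X)^2$. For the converse, take $\mathcal K=\{k\}$, $\mathcal H=\{h\}$ and radii as in Definition 6.

Fix $w_0,\zeta\in X^*$ with $\|\zeta\|=1$. Put $H(s)=h(w_0+s\zeta)$ and $K(s)=k^\circ(w_0+s\zeta)$, and let $K'$ be the right derivative. By Proposition 7(i) and the monotonicity of $K'$, for every $t\in\mathbb R$ and every minimizer $\sigma$ of $H(s)-ts$,

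$$|K'(s)-t|\le R\qquad\text{whenever }|s-\sigma|<\rho.\tag{8}$$

Let $s<s'$, and let $m$ be the least integer with $2m\rho>s'-s$. If $K'(s')-K'(s)>2mR$, then $(K'(s),K'(s'))$ contains $m$ disjoint closed intervals of length $2R$. By (8), their preimages under $K'$ are disjoint subsets of $(s,s')$, each of length at least $2\rho$. This is impossible, so

$$K'(s')-K'(s)\le2mR\le\alpha(s'-s)+2R.$$

Integration gives

$$\Delta_zk^\circ\le\alpha\|z\|^2+2R\|z\|.\tag{9}$$

By symmetry, $\Delta_yh^\circ\le\alpha'\|y\|^2+2R'\|y\|$. Inequality (6) with $r=\|z\|/\alpha'$ turns this into a bound for $h^{\circ\circ}$, the closed convex hull of $h$:

$$\Delta_zh^{\circ\circ}\ge(\|z\|^2-2R'\|z\|)/\alpha'.\tag{10}$$

We now compare $k^\circ$ with $h^{\circ\circ}$. Take $w_0=0$, and let $\bar H$ be the convex hull of $H$. Because $H$ is lower semicontinuous and superlinear, a point $s$ with $t\in\partial\bar H(s)$ lies between two, possibly equal, minimizers of $\sigma\mapsto H(\sigma)-t\sigma$. Thus (8) gives $|K'(s)-t|\le R$. Since $\inf h\le\bar H(0)\le h(0)$, we obtain $|K(s)-\bar H(s)|\le R|s|+c$ with $c$ independent of $\zeta$. As $h^{\circ\circ}(s\zeta)\le\bar H(s)\le h(s\zeta)$, it follows that

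$$h^{\circ\circ}\le k^\circ+R\|\cdot\|+c,\qquad h\ge k^\circ-R\|\cdot\|-c.$$

Also $k^\circ\ge r\|\cdot\|-\sup_{rB}k$ for every $r>0$. For $0<\eta<1$ we can therefore replace $R\|\cdot\|+c$ by $\eta k^\circ+c_\eta$. The resulting minorant of $h$ is closed and convex, so

$$(1-\eta)k^\circ-c_\eta\le h^{\circ\circ}\le(1+\eta)k^\circ+c_\eta.\tag{11}$$

The function $k^\circ$ is bounded below, and is $O(1+\|\cdot\|^2)$ by (9). Along a free ultrafilter on $\mathbb N$, put $Q(w)=\lim\nu^{-2}k^\circ(\nu w)$. By (11), $h^{\circ\circ}$ gives the same limit. Hence (9) and (10) yield

$$\|z\|^2/\alpha'\le\Delta_zQ(w)\le\alpha\|z\|^2\qquad(w,z\in X^*).$$

One could now appeal to [8]. A short alternative is the classical device of averaging with a translation-invariant mean $\mathbf m$ on the bounded functions on the abelian group $X^*$ (see [7]). Put $q(z)=\mathbf m(\Delta_zQ)$. We have

$$\Delta_{y+z}+\Delta_{y-z}-2\Delta_y-2\Delta_z=\Delta_y\Delta_z,$$

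and $\mathbf m(\Delta_y\Delta_zQ)=0$ because $\Delta_zQ$ is bounded. So $q$ satisfies the parallelogram law, and $\|z\|^2/\alpha'\le q(z)\le\alpha\|z\|^2$. Its polarization is biadditive and bounded on bounded sets, hence bilinear. Thus $\sqrt q$ is a Hilbert norm, and $\beta(X)^2=\beta(X^*)^2\le\alpha\alpha'$. ∎

**COROLLARY 9.** *Suppose $X$ is a Banach space, and for one pair of kernels $k,h$ and one pair of radii $R,\rho>0$ we have $d_{k,R}(f,g)=d_{h,\rho}(f^*,g^*)$ for all $f,g\in\Gamma_0(X)$. Then the norm of $X$ comes from an inner product.*

*Proof.* The space is reflexive by Theorem 5(i). Taking $R'=\rho$ and $\rho'=R$ gives $D_1(X)\le1$. So $\beta(X)=1$, and the norm satisfies the parallelogram law. ∎

*Remark* 10. These obstructions concern estimates valid on the whole of $\Gamma_0(X)$, as the isometry of [2] is. The slopes and kinks of our test functions may lie arbitrarily far from the origin. There is thus no conflict with the continuity and local Lipschitz results of [4, 6], and nothing is asserted about distances defined through epigraphs.

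A kernel minus a continuous linear function is again a kernel. So $D_N$ covers, in particular, every attempt to replace the ball of slopes in $d^{\#,p}_{\lambda,\rho}$ by $N$ of its points. Our last result shows that in dimension $n$ the worst-case number of kernels needed for a bounded dilation is exponential in $n$.

**THEOREM 11.** (i) *For $1\le q\le\infty$ and $1\le N<e^n$,*

$$D_N(\ell_q^n)\ge\frac1{330}\Big(\frac n{1+\log N}\Big)^{|2/q-1|}.$$

(ii) *There is an absolute constant $c$ such that $D_N(X)\le1+\varepsilon$ whenever $\dim X=n$, $0<\varepsilon\le1$ and $N\ge(c/\varepsilon)^n$.*

*Proof.* (i) Since $D_N(X)=D_N(X^*)$, we may assume $q\le2$. Put $X=\ell_q^n$ and $\kappa=2/q-1$. For $1\le s\le\infty$, the unit ball of $\ell_s^m$ satisfies $m^{-1/s}B_\infty^m\subset B_s^m\subset m^{1-1/s}B_1^m$. Hence $2\le m^{1/s}(\operatorname{vol}B_s^m)^{1/m}\le2e$, and

$$v_m:=\big(\operatorname{vol}B_{q'}^m/\operatorname{vol}B_q^m\big)^{1/m}\in[m^\kappa/e,\;e\,m^\kappa].$$

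Take $\mathcal K,\mathcal H$ and radii as in Definition 6. We shall find a positive definite matrix whose determinant is large and whose principal minors are small.

Apply Proposition 7(ii) with $U=W=X^*$, $w_0=0$ and $T=(r-R)B$, where $r>R$. Here $-E_k\subset\partial k^{**}(rB)$, so

$$\sum_{k\in\mathcal K}\operatorname{vol}\partial k^{**}(rB)\ge\Big(\frac{r-R}\alpha\Big)^n\operatorname{vol}B_*.$$

Thus there are $k\in\mathcal K$ and $r_\nu\to\infty$ such that the functions $\varphi_\nu=r_\nu^{-2}k^{**}(r_\nu\,\cdot)$ satisfy

$$\liminf_\nu\operatorname{vol}\partial\varphi_\nu(B)\ge\frac{\operatorname{vol}B_*}{N\alpha^n}.$$

Proposition 3, with the spaces exchanged, gives $\Delta_yk\le A(1+\|y\|^2)$. The same bound holds for $k^{**}$. Indeed, the convex function

$$\tfrac12\big[k^{**}(\cdot+y)+k^{**}(\cdot-y)-A(1+\|y\|^2)\big]$$

lies below $k$, and hence below $k^{**}$. The $\varphi_\nu$ are therefore locally uniformly bounded. After passing to a subsequence, they converge locally uniformly to a convex $\psi$ with $\Delta_y\psi\le A\|y\|^2$. As in the proof of Theorem 4, $\psi$ has a Lipschitz gradient.

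Every neighborhood of the compact set $\nabla\psi(B)$ contains $\partial\varphi_\nu(B)$ for large $\nu$. Together with the area formula, this gives

$$\int_B\det\nabla^2\psi\ge\operatorname{vol}\nabla\psi(B)\ge\frac{\operatorname{vol}B_*}{N\alpha^n}.$$

So at some point $\bar u$ the map $\nabla\psi$ has a derivative $M$, symmetric and positive definite, with

$$(\det M)^{1/n}\ge\frac{v_n}{N^{1/n}\alpha}\ge\frac{n^\kappa}{e^2\alpha}.\tag{12}$$

Put $\bar w=\nabla\psi(\bar u)$ and $|y|_M=\langle My,y\rangle^{1/2}$. Then $\bar u$ is the unique minimizer of $\psi-\langle\bar w,\cdot\rangle$, and for some $\delta>0$,

$$\psi(\bar u+y)-\psi(\bar u)-\langle\bar w,y\rangle>\delta^2/3\qquad\text{when }|y|_M=\delta.$$

Let $r_\nu u_\nu$ minimize $k-\langle r_\nu\bar w,\cdot\rangle$. At this point $k=k^{**}$, and $u_\nu$ minimizes $\varphi_\nu-\langle\bar w,\cdot\rangle$. By convexity $u_\nu\to\bar u$. For large $\nu$ the last display therefore holds with $\varphi_\nu,u_\nu$ in place of $\psi,\bar u$. Set $r=\delta r_\nu$, $u=r_\nu u_\nu$ and $w=r_\nu\bar w$. Using the convexity of $\varphi_\nu$ along rays and $k\ge k^{**}$, we get

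$$k(u+y)-k(u)-\langle w,y\rangle\ge\frac r3|y|_M\qquad\text{when }|y|_M\ge r.\tag{13}$$

Let $V\subset X$ be a coordinate subspace of dimension $m$, and $M_V$ the corresponding principal submatrix of $M$. Let $\mathcal E=\{y\in V:|y|_M\le1\}$, and let $\mathcal E^*\subset V^*$ be its polar, so that $\operatorname{vol}\mathcal E^*/\operatorname{vol}\mathcal E=\det M_V$. By (13), for every $t\in T:=-w|_V+(r/3)\mathcal E^*$, the function $k(u+\cdot)+\langle t,\cdot\rangle$ attains its minimum over $V$ in $U:=r\mathcal E$. Proposition 7(ii), with the spaces exchanged, gives

$$\operatorname{vol}\big(\tfrac r3\mathcal E^*\big)\operatorname{vol}(\rho'B_q^m)\le N\operatorname{vol}(R'B_{q'}^m)\operatorname{vol}(r\mathcal E+\rho'B_q^m).$$

Divide by $r^m$ and let $\nu\to\infty$. The result is

$$\det M_V\le N(3\alpha'v_m)^m.\tag{14}$$

Let $m_0=1+\lfloor\log N\rfloor\le n$, and split the coordinates into blocks whose sizes $m$ lie between $m_0$ and $2m_0$. For each block $N\le e^m$. By Fischer's inequality, $\det M$ is at most the product of the determinants of its diagonal blocks. So (14) gives

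$$(\det M)^{1/n}\le3e^2\alpha'(2m_0)^\kappa.$$

Comparing with (12), we find $\alpha\alpha'\ge(n/m_0)^\kappa/(6e^4)$. Since $6e^4<330$, this proves (i).

(ii) We use Milman's theorem [14; 17, Chap. 7]. It provides a centered ellipsoid $\mathcal E\subset X$ such that each of $B,\mathcal E$ is covered by $e^{c_0n}$ translates of the other, and likewise for their polars, with $c_0$ an absolute constant. Identify $X^*$ with $X$ through the Hilbert norm $|\cdot|$ of $\mathcal E$. Then each of $B,B_*$ is covered by $e^{2c_0n}$ translates of the other.

A unit ball is covered by $(1+12/\varepsilon)^n$ of its own balls of radius $\varepsilon/6$. Doubling the radius to move the centers into the set being covered, we obtain sets $S\subset B_*$ and $S'\subset B$, of at most $(c/\varepsilon)^n$ points each, with

$$B_*\subset S+\tfrac\varepsilon3B,\qquad B\subset S'+\tfrac\varepsilon3B_*.$$

Let $k_a=\frac12|\cdot-a|^2$, $\mathcal K=\{k_a:a\in S\}$ and $\mathcal H=\{k_a:a\in S'\}$. We have $f_{k_a}(x)=f_{k_0}(x+a)$. By Moreau's identity, $d_{\mathcal K,R}(f,g)$ and $d_{\mathcal H,\rho}(f^*,g^*)$ are then the suprema of the same function $|f_{k_0}-g_{k_0}|$, over $S+RB$ and over $S'+\rho B_*$ respectively. Finally,

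$$S'+B_*\subset B+B_*\subset S+(1+\tfrac\varepsilon3)B,\qquad S+B\subset B+B_*\subset S'+(1+\tfrac\varepsilon3)B_*.$$

So Definition 6 is satisfied with $\rho=\rho'=1$ and $R=R'=1+\varepsilon/3$, and $(1+\varepsilon/3)^2\le1+\varepsilon$. ∎

## REFERENCES

1. H. Attouch and R. J.-B. Wets, Isometries for the Legendre–Fenchel transform, *Trans. Amer. Math. Soc.* **296** (1986), 33–60.
2. H. Attouch and R. J.-B. Wets, Another isometry for the Legendre–Fenchel transform, *J. Math. Anal. Appl.* **131** (1988), 404–411.
3. D. Azé and J.-P. Penot, Uniformly convex and uniformly smooth convex functions, *Ann. Fac. Sci. Toulouse Math.* (6) **4** (1995), 705–730.
4. D. Azé and A. Rahmouni, Lipschitz behaviour of the Legendre–Fenchel transform, *Set-Valued Anal.* **2** (1994), 35–48.
5. K. Ball, E. A. Carlen, and E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.* **115** (1994), 463–482.
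6. G. Beer, Conjugate convex functions and the epi-distance topology, *Proc. Amer. Math. Soc.* **108** (1990), 117–126.
7. Y. Benyamini and J. Lindenstrauss, "Geometric Nonlinear Functional Analysis," Vol. 1, Amer. Math. Soc., Providence, 2000.
8. N. Borchard and G. Wachsmuth, Characterization of Hilbertizable spaces via convex functions, arXiv:2506.04686 (2025).
9. J. Borwein, A. J. Guirao, P. Hájek, and J. Vanderwerff, Uniformly convex functions on Banach spaces, *Proc. Amer. Math. Soc.* **137** (2009), 1081–1091.
10. A. Fougères and A. Truffert, Régularisation s.c.i. et Γ-convergence. Approximations inf-convolutives associées à un référentiel, *Ann. Mat. Pura Appl.* **152** (1988), 21–51.
11. G. Grelier and M. Raja, On uniformly convex functions, arXiv:2102.03086 (2021).
12. R. C. James, Some self-dual properties of normed linear spaces, *in* "Symposium on Infinite-Dimensional Topology," Ann. of Math. Studies 69, pp. 159–175, Princeton Univ. Press, 1972.
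13. S. Kwapień, Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients, *Studia Math.* **44** (1972), 583–595.
14. V. D. Milman, Inégalité de Brunn–Minkowski inverse et applications à la théorie locale des espaces normés, *C. R. Acad. Sci. Paris Sér. I* **302** (1986), 25–28.
15. J.-J. Moreau, Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France* **93** (1965), 273–299.
16. G. Pisier, Martingales with values in uniformly convex spaces, *Israel J. Math.* **20** (1975), 326–350.
17. G. Pisier, "The Volume of Convex Bodies and Banach Space Geometry," Cambridge Univ. Press, 1989.
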